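\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf Elastic Rebound of a Quadrotor Payload\\ on a Light, Frictionless, Inextensible Cable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives the impact law for a quadrotor and its payload when the cable between them snaps taut. The cable is a frictionless chain of rigid links whose mass $\eps$ tends to zero. In two settings, the limit is shown to be a perfectly elastic rebound, whereas the usual slack--taut hybrid model postulates an inelastic one. The first setting is a fixed chain, with any bounded thrust and bounded initial velocities, over any finite horizon on which the links stay away from completely folded configurations. The second is a single snap under smooth feedback of the quadrotor and payload states, starting from a nearly straight cable that satisfies explicit smoothness bounds. There the result is uniform in the number, lengths and masses of the links, it extends to the continuous cable, and the peak tension has exact order $1/\eps$. As a consequence, some controllers that stabilize the taut-cable model fail to be stable uniformly in the cable mass.
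\end{abstract}

\section{Introduction}

Two kinds of model are used for aerial load transportation with low cable tension. In the first, the cable is massless and the system switches between a taut mode and a slack mode. When the cable becomes taut, the relative velocity along it is reset to zero \cite{SMK,SLK}. In the second, introduced for quadrotors by Goodarzi, Lee and Lee \cite{GLL}, the cable is a chain of $n$ rigid links, and no reset is needed. The chain model has been used for stabilization and planning \cite{GLL2,KWS}, and continuum models for predictive control \cite{Rap}.

However, the relation between the two models at a snap has remained unclear. Cables are usually much lighter than what they carry, so the first model ought to be the limit of the second. The model reductions of \cite{Good,Haj} concern stiff, extensible cables and lead to the taut model. The well-posedness theory of inextensible strings \cite{Pres,IT} treats strings without heavy end masses. For an inextensible cable the limit is singular: the snap transfers a finite energy to a vanishing mass, and the question is whether that energy comes back.

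This paper shows that all of it comes back, in two settings.
\begin{itemize}
\item For a fixed chain, this holds for every bounded thrust, hence for every saturated controller, and through any number of snaps in a finite time. The initial velocities must be bounded, and the links must stay away from completely folded configurations (Proposition \ref{prop:fixed}).
\item For a nearly straight, sufficiently smooth cable and smooth feedback of the end states, it holds through one snap uniformly over all chains, and therefore for the continuous cable. The tension stays positive, and its peak is inversely proportional to the cable mass (Proposition \ref{prop:uniform}).
\end{itemize}
So the inelastic reset does not follow from inextensibility. The elastic limit also has a stability condition that linearization at hover does not detect (Proposition \ref{prop:control}).

The closest earlier result is due to Kourganoff \cite{Kour}. Following ideas of Birkhoff and Arnold, he proved that geodesics on a flattening surface converge to billiard trajectories, and applied this to linkages with a light vertex. In that setting the heavy coordinates determine the light one up to finitely many choices. A cable has $2n-3$ internal degrees of freedom that could keep the energy, and here $n$ may be unbounded.

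The first proof uses an adiabatic invariant obtained from a virial identity, in the spirit of \cite{Born}. The second rests on the observation that a snapping cable is governed, to leading order, by the special Kirchhoff equation for which Pokhozhaev found a second conservation law \cite{Pokh,BM,CKV}. We construct versions of that law, and of Joachimsthal's integral \cite{Joa}, that are almost conserved by the full nonlinear chain under feedback.

Section \ref{sec:model} sets up both models. Sections \ref{sec:fixed} and \ref{sec:uniform} state the limits, Section \ref{sec:control} treats controllers, and Section \ref{sec:ex} gives an example. All proofs are in the Appendix.

\section{Dynamic Model of a Quadrotor with a Light Cable}\label{sec:model}

\subsection{Equations of Motion}

We use the model of \cite{GLL}, with the cable length normalized to one. The quadrotor has mass $m$ and position $x_0$, and the payload has mass $m_L$ and position $x_n$, where $n\ge2$. The joints $x_1,\dots,x_{n-1}$ have masses $\eps\nu_k>0$, with $\eps\le1$, and
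\[
x_i-x_{i-1}=l_iq_i,\quad |q_i|=1,\quad \sum_{i=1}^n l_i=\sum_{k=1}^{n-1}\nu_k=1 .
\]
We call $(n,l,\nu)$ the \emph{chain}. Gravity is $ge_3$, the thrust divided by $m$ is $u=-fRe_3/m$, and $\mu=mm_L/(m+m_L)$ is the reduced mass. The constants $m,m_L,g$ are fixed throughout.

Write the tension in link $i$ as $\eps\sigma_i$, and let $F_i=\sigma_iq_i$. For a sequence $G=(G_1,\dots,G_n)$, set $G_0=G_{n+1}=0$ and $\Delta G_k=G_{k+1}-G_k$. With $\nu_0=m/\eps$ and $\nu_n=m_L/\eps$, the Euler--Lagrange equations of \cite{GLL} take the multiplier form
\begin{equation}\label{newton}
\ddot x_k=\Delta F_k/\nu_k+ge_3+\delta_{k0}u,\qquad 0\le k\le n .
\end{equation}
Define
\begin{gather*}
\ip{G}{G'}=\sum_{i=1}^n l_iG_i\cdot G_i',\qquad \|G\|^2=\ip GG,\\
[G,G']=\sum_{k=0}^n\frac{\Delta G_k\cdot\Delta G'_k}{\nu_k},\quad
|G|_*^2=\sum_{k=1}^{n-1}\frac{|\Delta G_k|^2}{\nu_k}.
\end{gather*}
By Cauchy--Schwarz, $|G_i-G_k|\le|G|_*$ for $1\le i,k\le n$, for every chain. Summing \eqref{newton} by parts gives, for every $G$,
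\begin{equation}\label{weak}
\ip{G}{\ddot q}+[G,F]+G_1\cdot u=0 .
\end{equation}

Let $y=x_n-x_0$ be the chord, $e=y/|y|$ its direction, and $z=1-|y|$ the \emph{slack}. Let $S=\eps\sigma_1$ be the tension at the quadrotor, let $w_i=|\dot q_i|^2$, and set
\[
W=\|\dot q\|^2,\quad \Lambda=W-q_1\cdot u,\quad \gamma=[q,q]=|q|_*^2+\frac\eps\mu .
\]
Thus $\gamma$ is small when the cable is light and nearly straight. The tension is then nearly determined by $\Lambda$ and $\gamma$.

\begin{prop}\label{prop:tension}
If $\gamma\le\frac12$, then $z\le\gamma/2$, $\dot z^2\le 2zW$, and
\[
|\sigma_i-\Lambda/\gamma|\le2(W+|\Lambda|),\quad |\Delta\sigma_k|\le2\nu_k(W+|\Lambda|)
\]
for $1\le i\le n$ and $1\le k\le n-1$.
\end{prop}
\begin{proof}
This is proved in Appendix A.
\end{proof}

An \emph{end-point controller} is a pair of smooth maps
\[
u=\kappa(Z),\quad \dot\zeta=\phi(Z),\quad Z=(x_0,x_n,\dot x_0,\dot x_n,\zeta).
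\]
Here $\zeta$ contains the attitude $R$, the angular velocity $\Omega$, any controller states and, if needed, time. The attitude dynamics are therefore included.

\subsection{Massless Cable with Elastic Impacts}

In the spirit of \cite{Sch}, an \emph{elastic motion} is a pair of Lipschitz curves $x_0,x_n$, with velocities of bounded variation and $z\ge0$, that has two properties. First,
\[
m\ddot x_0=m(u+ge_3)+y\pi,\qquad m_L\ddot x_n=m_Lge_3-y\pi
\]
for a finite measure $\pi$ supported on $\{z=0\}$. It may be signed, since aligned rigid links can push. Second, the kinetic energy agrees almost everywhere with a Lipschitz function $\mathcal E$ satisfying
\[
\dot{\mathcal E}=mu\cdot\dot x_0+ge_3\cdot(m\dot x_0+m_L\dot x_n).
\]

Let $x_c$ be the mass center of the two bodies, and let $\ell=y\times\dot y$. The equations for $\dot x_c$ and $\ell$ do not contain $\pi$. Subtracting their contribution from $\mathcal E$ gives, where $y\ne0$,
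\begin{equation}\label{radial}
\ddot z=-A+\frac\pi\mu,\quad \frac{d}{dt}\frac{\dot z^2}2=-A\dot z,\quad A=\frac{|\ell|^2}{|y|^3}-u\cdot e .
\end{equation}
Hence $\dot z^2$ is continuous, and at each contact with $z=0$,
\[
\dot z(t+)=-\dot z(t-).
\]
The inelastic model has $\dot z(t+)=0$ instead. A contact is \emph{transversal} if $\dot z(t-)\neq0$. A closed-loop elastic motion with $z(0)>0$ and only transversal contacts is determined by $Z(0)$, since it solves a smooth differential equation between reflections.

Below, \emph{convergence} means that $x_0,x_n$ converge uniformly, their velocities almost everywhere, and $u$ weakly-$*$.

\section{Light-Cable Limit for a Fixed Chain}\label{sec:fixed}

A configuration is \emph{completely folded} if all links lie on one line but do not all point the same way. These configurations have codimension $2n-2$, and their slack is at least $2\min_il_i$.

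\begin{prop}\label{prop:fixed}
Fix a chain and constants $B,\delta_0,t_1>0$. Consider motions on $[0,t_1]$ with measurable $|u|\le B$, with $|x_0(0)|\le B$ and $|\dot x_k(0)|\le B$ for all $k$, and with $q(t)$ at distance at least $\delta_0$ from the completely folded configurations.

(i) There is a constant $C$ such that, for all small $\eps$,
\[
zW\le C,\quad \int_0^{t_1}|S|\,dt\le C,\quad \int_0^{t_1}\eps W\,dt\le C\sqrt\eps .
\]

(ii) Every sequence of such motions with $\eps\to0$ has a subsequence that converges to an elastic motion.

(iii) For an end-point controller, suppose that a closed-loop elastic motion $Z^*$ on $[0,t_1]$ has $z(0)>0$, only transversal contacts, and $z<2\min_il_i$. Then all closed-loop motions of the chain with bounded initial velocities and $Z(0)\to Z^*(0)$ converge to it. No assumption on $u$ or $q(t)$ is needed here.
\end{prop}
\begin{proof}
This is proved in Appendices B and C.
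\end{proof}

By the first bound in (i), the kinetic energy of the cable is $O(\eps/z)$. The cable can hold a finite energy only while its slack is $O(\eps)$.

\section{Light-Cable Limit Uniformly in the Number of Links}\label{sec:uniform}

\subsection{Two Almost Conserved Quantities}

The constants in Proposition \ref{prop:fixed} depend on the chain, so it leaves open whether a fine chain loses energy to short waves. To control these waves, define, for $\Lambda>0$,
\[
j=\sqrt{\gamma\Lambda},\qquad Q=1+\frac{|\dot q|_*^2}{\Lambda}+\frac{\gamma\|\ddot q\|^2}{\Lambda^2}.
\]
The quantity $j$ is a speed, and $Q$ is a mean square wave number.

The following heuristic explains these choices. For a continuous cable with small slope $\theta$ and no thrust, the motion is approximately a geodesic on a paraboloid, and $j^2$ is its Joachimsthal integral. Since $\sigma\approx j^2/\gamma^2$, the slope obeys
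\[
\theta_{tt}=\frac{j^2\,\theta_{ss}}{\big(\eps/\mu+\int|\theta_s|^2ds\big)^2}.
\]
This is the Kirchhoff--Pokhozhaev equation. The next result is the rigorous counterpart of its conservation laws.

\begin{prop}\label{prop:inv}
Fix an end-point controller and a compact set $\mathcal K$. There are $\gamma_0,C>0$, independent of $\eps$ and of the chain, with the following property. On any time interval where $Z\in\mathcal K$, $\Lambda\ge1$ and $\gamma\le\gamma_0$, there are positive functions $\tilde\jmath,\tilde Q$ with $|\tilde\jmath/j-1|\le C\gamma$, $Q/C\le\tilde Q\le CQ$, and
\begin{equation}\label{slow}
\Big|\frac{d}{dt}\log\tilde\jmath\Big|+\Big|\frac d{dt}\log\tilde Q\Big|+|\dot\gamma|\le C(1+j)\sqrt Q .
\end{equation}
\end{prop}
\begin{proof}
This is proved in Appendix D.
\end{proof}

During a snap the cable vibrates at frequencies of order $1/\eps$, but these do not appear in \eqref{slow}.

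\subsection{Passage Through the Snap}

\begin{prop}\label{prop:uniform}
Fix an end-point controller, a compact set $\mathcal K_0$ and $B\ge1$. There are $\gamma_1,t_0,C>0$, independent of $\eps$ and of the chain, such that the following holds for motions that satisfy, at $t=0$,
\begin{equation}\label{data}
Z\in\mathcal K_0,\quad 1/B\le j\le B,\quad Q\le B,\quad \gamma\le\gamma_1 .
\end{equation}

(i) On $[0,t_0]$ we have $1/C\le j\le C$, $Q\le C$ and $\frac12\le\sigma_i\gamma^2/j^2\le2$. In particular, every link is in tension.

(ii) Every sequence of such motions with $\eps\to0$, and with arbitrarily varying chains, has a subsequence that converges to a closed-loop elastic motion with $\pi\ge0$.

(iii) Suppose also that $Z(0)$ converges to a state with $z>0$ and $\dot z\le-1/B$. Then the whole sequence converges, and the limit has exactly one contact in $[0,t_0]$, at a speed $v>0$. If $j_*$ is the value of $j$ at a time of least slack, then
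\begin{equation}\label{peak}
\frac{16\mu^2v^4}{j_*^2}-o(1)\le\eps\max_{[0,t_0]}S\le\mu^2j_*^2+o(1).
\end{equation}

(iv) Let $\eps$ be fixed, $l_i=1/n$, $\nu_k=1/(n-1)$ and $n\to\infty$. Then a subsequence converges uniformly to a weak solution $x(s,t)$ of the continuous cable equations
\begin{gather*}
x_{tt}=(\sigma x_s)_s+ge_3,\qquad |x_s|=1,\\
x_{tt}=u+ge_3+\eps\sigma x_s/m\quad\text{at }s=0,\\
x_{tt}=ge_3-\eps\sigma x_s/m_L\quad\text{at }s=1,
\end{gather*}
with $\sigma$ positive and Lipschitz. As $\eps\to0$, these solutions converge as in (ii) and (iii), with peak tension of order $1/\eps$ in the latter case.
\end{prop}
\begin{proof}
This is proved in Appendix E.
\end{proof}

For a fixed chain in the situation of Proposition \ref{prop:fixed}(iii), conditions \eqref{data} hold automatically shortly before each contact (Appendix E). So \eqref{peak} applies to each of those snaps.

\section{Consequence for Controller Design}\label{sec:control}

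Suppose that an end-point controller makes hover, with $y=e_3$, an exponentially stable equilibrium of the taut massless model. Let $-k_Q$ and $-k_L$ be the derivatives at hover of the vertical thrust $mu\cdot e_3$ with respect to $\dot x_0\cdot e_3$ and $\dot x_n\cdot e_3$. These two velocities agree to first order in the taut model and in every $n$-link model. The linearizations therefore involve these gains only through $k_Q+k_L$. Define
\[
\beta=\frac{m_Lk_Q-mk_L}{m(m+m_L)} .
\]

\begin{prop}\label{prop:control}
If $\beta>0$, all closed-loop elastic motions that start near hover converge to it exponentially.

If $\beta<0$, hover is unstable for elastic motions. Moreover, for each chain there is a neighborhood $\mathcal U$ of hover with the following property. There are states of rest, arbitrarily close to the hanging configuration, from which $Z$ leaves $\mathcal U$ for all sufficiently small $\eps$.
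\end{prop}
\begin{proof}
This is proved in Appendix F.
\end{proof}

For instance, a controller that damps only the measured vertical velocity of the payload has $k_Q=0<k_L$. It is not stable uniformly in $\eps$, whatever its linearization.

\section{Example}\label{sec:ex}

Conditions \eqref{data} can be met uniformly in $n$ and $\eps$, at arbitrarily large impact speeds. Take $l_i=1/n$, $\nu_k=1/(n-1)$, and a level quadrotor at rest. Fix $v_0>0$, let $\vartheta$ be small, let $\eps\le\vartheta^2$, and set
\begin{gather*}
q_i=e_1\sin\theta_i+e_3\cos\theta_i,\qquad a_i=\cos\frac{(i-1)\pi}{n-1},\\
\theta_i=\vartheta(1-a_i),\qquad \dot\theta_i=v_0a_i/\vartheta .
\end{gather*}
Since $\sum a_i=0$, the velocity $\dot y$ is bounded, and $\dot z=-v_0\|a\|^2+O(\vartheta)$ with $\frac12\le\|a\|^2\le1$. Uniformly in $n$, we have $z\asymp\gamma\asymp\vartheta^2$, $\Lambda\asymp\vartheta^{-2}$ and $|\dot q|_*^2=O(\vartheta^{-2})$.

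Proposition \ref{prop:tension} gives $\sigma=O(\vartheta^{-4})$ and $\Delta\sigma_k=O(\vartheta^{-2}/n)$. The differences $\Delta q_1$, $\Delta q_{n-1}$ and the interior second differences of $q$ are $O(\vartheta/n^2)$, and $u$ is parallel to $q_1$. By \eqref{newton}, the part of $\ddot q_i$ normal to $q_i$ is $O(\vartheta^{-3})$. The tangential part has size $w_i=O(\vartheta^{-2})$.

Thus $j\asymp1$ and $Q=O(1)$, with $B$ independent of $\vartheta$, $n$ and $\eps$. Fixing $\vartheta$ small enough gives \eqref{data} and the hypothesis of part (iii).

\section{Conclusions}

In the two settings considered, the light-cable limit of the multi-link model is the slack--taut model with coefficient of restitution one. Passage through complete folds is not covered, and neither are rough data when $n\to\infty$. Real cables also stretch and dissipate energy, and \eqref{peak} suggests that stretching matters for very light ones. An inelastic reset may thus be a good description of a particular cable, but it is a separate physical assumption.

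\appendix

\subsection{Proof for Proposition \ref{prop:tension}}

We have $|y|\ge y\cdot q_1=1-\frac12\|q-q_1\|^2\ge1-\gamma/2$. Also $\dot z=\ip{q-e}{\dot q}$ and $\|q-e\|^2=2z$, so $\dot z^2\le2zW$.

For $1\le k\le n-1$, let $c_k=\frac12|\Delta q_k|^2$. Then
\[
q_k\cdot\Delta F_k=\Delta\sigma_k-\sigma_{k+1}c_k,\quad q_{k+1}\cdot\Delta F_k=\Delta\sigma_k+\sigma_kc_k .
\]
Summing $q_i\cdot(\ddot x_i-\ddot x_{i-1})=-l_iw_i$ over $i>k$ gives
\begin{equation}\label{ds}
\frac{\Delta\sigma_k}{\nu_k}=\sum_{i>k}l_iw_i-\frac{\eps\sigma_n}{m_L}-\sum_{i=k}^{n-1}\frac{\sigma_ic_i}{\nu_i}-\sum_{i=k+1}^{n-1}\frac{\sigma_{i+1}c_i}{\nu_i}.
\end{equation}
Hence $d:=\max_k|\Delta\sigma_k|/\nu_k\le W+\gamma\|\sigma\|_\infty$. Taking $G=q$ in \eqref{weak} gives
\[
\Lambda=\frac{\eps\sigma_1}m+\frac{\eps\sigma_n}{m_L}+\sum_{k=1}^{n-1}\frac{(\sigma_k+\sigma_{k+1})c_k}{\nu_k}.
\]
The weights are nonnegative and sum to $\gamma$, so $\Lambda/\gamma$ is a mean of the $\sigma_i$. Therefore $\|\sigma-\Lambda/\gamma\|_\infty\le d\le W+|\Lambda|+\gamma d$, which proves both bounds.

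\subsection{Passage to the Limit}

\begin{lem}\label{lem}
Consider motions on a fixed interval, with $\eps\to0$ and arbitrary chains. Assume that $u$, the initial positions and the initial kinetic energy are bounded. Assume also that $S$ is bounded in $L^1$ and that
\[
\eps W,\quad zS,\quad \eps F_1-Sy,\quad \eps F_n-Sy\ \to\ 0\quad\text{in }L^1 .
\]
Then a subsequence converges to an elastic motion. Along it, $\dot x_c$, $\ell$ and the total kinetic energy converge uniformly, and the end velocities converge locally uniformly where the limit has $z>0$. For an end-point controller with $Z$ in a compact set, the limit is a closed-loop motion.
\end{lem}

\begin{proof}
The total kinetic energy $\mathcal E_\eps$ changes only by the work of thrust and gravity, so $|\dot{\mathcal E}_\eps|\le C\mathcal E_\eps^{1/2}$. It is therefore bounded and uniformly Lipschitz. By \eqref{newton}, the end velocities have bounded variation.

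The Helly and Arzel\`a--Ascoli theorems give a convergent subsequence with $\mathcal E_\eps\to\mathcal E$ uniformly and $S\,dt\rightharpoonup\pi$. The hypotheses give the two momentum equations and $z\pi=0$.

The kinetic energy of the cable is at most $C\eps(1+W)$, which tends to zero in $L^1$, and its momentum is $O(\sqrt\eps)$. So $\mathcal E$ is the kinetic energy of the limit almost everywhere. The power balance passes to the limit because $\dot x_0$ and $\dot x_n$ converge in $L^1$.

The tension terms in $\ddot x_c$ and $\dot\ell$ tend to zero in $L^1$, and so does $S$ locally where $z>0$. This gives the uniform convergence statements. Finally, $\zeta$ is uniformly Lipschitz, and the controller equations pass to the limit by dominated convergence.
\end{proof}

\subsection{Proof for Proposition \ref{prop:fixed}}

Here constants may depend on the chain. Let $\bar z=\frac12(1-|y|^2)$, so that $z/2\le\bar z\le z$. Let $s_k=\sum_{i\le k}l_i$, and define
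\begin{gather*}
\xi_k=x_k-(1-s_k)x_0-s_kx_n=\sum_{i\le k}l_i(q_i-y),\\
K=\frac\eps2\sum_{k=1}^{n-1}\nu_k|\dot\xi_k|^2,\qquad \Psi=\eps\sum_{k=1}^{n-1}\nu_k\,\xi_k\cdot\dot\xi_k .
\end{gather*}
The total kinetic energy is bounded, as in Lemma \ref{lem}. Hence $\dot y$ is bounded, and $\Theta:=\eps(1+W)\asymp K+\eps\le C$.

The nonnegative numbers $l_i(1-q_i\cdot y)$ sum to $2\bar z$. It follows that
\[
|q_i-y|^2\le 2(1-q_i\cdot y)\le Cz,\qquad \gamma\le C(z+\eps),
\]
and $|\Psi|\le C(\eps\bar zK)^{1/2}$.

\emph{Tension.} We claim that
\begin{equation}\label{tens}
|\eps\sigma_i-S|\le C\Theta,\qquad z|S|\le C\Theta,\qquad S\ge-C .
\end{equation}
If $z$ and $\eps$ are small, then $\gamma\le\frac12$. The claim then follows from Proposition \ref{prop:tension}, since $z\le\gamma/2$ and $\eps\Lambda/\gamma\ge-\mu|u|$.

If $z$ is bounded below, then $q$ lies in a compact set of non-collinear configurations. On this set $|\sigma q|_*^2\ge\|\sigma\|_\infty^2/C$, because $\sigma_iq_i$ can be independent of $i$ only if $\sigma=0$. Taking $G=F$ in \eqref{weak} gives $|F|_*^2\le\|\sigma\|_\infty(W+|u|)$. So $\eps\|\sigma\|_\infty\le C\Theta$, and \eqref{tens} holds again.

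By \eqref{tens}, $\eps F_i\cdot y=S+O(1)$. Then \eqref{newton} gives
\[
\ddot{\bar z}=S/\mu+O(1).
\]
Since $\dot{\bar z}$ is bounded and $S\ge-C$, we obtain $\int|S|\,dt\le C$.

\emph{Adiabatic invariant.} By \eqref{newton}, $\ddot\xi_k=\Delta F_k/\nu_k+O(1+|S|)$. Summation by parts and \eqref{tens} give
\begin{align*}
\eps\sum_k\Delta F_k\cdot\dot\xi_k&=\eps\sum_il_iF_i\cdot\dot y=-S\dot{\bar z}+O(\Theta),\\
\eps\sum_k\Delta F_k\cdot\xi_k&=-\eps\sum_il_i\sigma_i(1-q_i\cdot y)\\
&=-2S\bar z+O(\bar z\Theta).
\end{align*}
Let $\mathcal N=\bar zK+\eps$, and write $\simeq$ for equality up to $O((1+|S|)\mathcal N)$. Both $\bar z\Theta$ and $(\eps\bar zK)^{1/2}$ are $O(\mathcal N)$. Therefore
\begin{equation}\label{virial}
\bar z\dot K\simeq-S\bar z\dot{\bar z},\qquad \dot\Psi\simeq2K-2S\bar z,\qquad \ddot{\bar z}\,\Psi\simeq0 .
\end{equation}
For $\mathcal J=\bar zK-\frac12\dot{\bar z}\Psi+C_1\eps$ the leading terms cancel:
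\[
\dot{\mathcal J}\simeq\dot{\bar z}K-S\bar z\dot{\bar z}-\dot{\bar z}(K-S\bar z)=0 .
\]
If $C_1$ is large, then $\mathcal J\asymp\mathcal N$. Gronwall's inequality yields $\mathcal N\le C\mathcal N(0)\le C\eps$, and so $zW\le C$.

It follows that $z^2|S|\le C\eps$. By Cauchy--Schwarz, $\int z|S|\,dt\le C\eps^{1/2}$ and $\int z^{1/2}|S|\,dt\le C\eps^{1/4}$. Integrating the second relation in \eqref{virial} gives $\int K\,dt\le C\eps^{1/2}$, which completes (i). Since $|\eps F_i-Sy|\le C(\Theta+z^{1/2}|S|)$, Lemma \ref{lem} gives (ii).

For (iii), stop each motion when one of $x_0,x_n,\zeta,\mathcal E_\eps$ first differs from its value along $Z^*$ by a small fixed amount. Until then these four quantities are uniformly Lipschitz, $Z$ lies in a compact set, and $z$ stays a fixed amount below $2\min_il_i$. So (ii) applies up to the stopping time. By uniqueness every limit is $Z^*$, and the four quantities converge uniformly. Hence the motion is not stopped when $\eps$ is small.

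\subsection{Proof for Proposition \ref{prop:inv}}

From here to the last paragraph of Appendix E, constants are independent of the chain and, unless $\eps$ is fixed, of $\eps$.

\emph{Exact identities.} The constraint $|q_i|=1$ gives
\[
q\cdot\ddot q=-w,\quad q\cdot\dddot q=-\tfrac32\dot w,\quad \ddot w=2|\ddot q|^2+2\dot q\cdot\dddot q .
\]
Differentiating \eqref{weak} with $G$ held fixed gives, for every $G$,
\begin{equation}\label{weak2}
\ip G{\dddot q}+[G,\dot F]+G_1\cdot\dot u=0 .
\end{equation}
Since $\Lambda\ge1$, we have $W\le C\Lambda$. Proposition \ref{prop:tension} then gives $\sigma_i=(\Lambda/\gamma)(1+O(\gamma))>0$. Put $T=\sigma_1$ and $\rho=\dot T/T$. Define $\eta$ by $\dot\sigma_i=(\rho+\eta_i)\sigma_i$, so that $\eta_1=0$. Let
\begin{gather*}
N=[F,F],\quad P=[\dot F,\dot F],\quad U=\ip\sigma{|\ddot q|^2},\quad p=\dot F_1\cdot\dot u,\\
X=\ip\sigma{\dot w},\quad D=\ip\sigma{\dot q\cdot\dddot q},\quad h=\ip{\dot\sigma}{\dot w}=\rho X+h',
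\end{gather*}
where $h'=\ip{\sigma\eta}{\dot w}$. Taking $G=F$ in \eqref{weak}, and $G=F,\dot F$ in \eqref{weak2}, gives the first three of
\begin{gather}
N=\ip\sigma w-F_1\cdot u,\qquad [F,\dot F]=\tfrac32X-F_1\cdot\dot u,\label{id1}\\
P=\tfrac32h-D-p,\qquad \dot X=h+2D+2U.\label{id2}
\end{gather}
The fourth follows from the formula for $\ddot w$. Differentiating the first identity and comparing with $\dot N=2[F,\dot F]$ gives
\begin{equation}\label{rho}
2X/N=\rho+r,\qquad \dot N/N=\tfrac32\rho+\delta,
\end{equation}
where
\[
r=\frac{\ip{\sigma\eta}w-T\dot q_1\cdot u+F_1\cdot\dot u}N,\quad \delta=\frac32r-\frac{2F_1\cdot\dot u}N .
\]

Next, taking $G=\ddot F=\ddot\sigma q+2\dot\sigma\dot q+\sigma\ddot q$ in \eqref{weak2} gives
\[
\dot P=3\ip{\ddot\sigma}{\dot w}-4\ip{\dot\sigma}{\dot q\cdot\dddot q}-2\ip\sigma{\ddot q\cdot\dddot q}-2\ddot F_1\cdot\dot u .
\]
So $H_0=P+U-3h+2p$ satisfies $\dot H_0=-\rho(10D+5U)+b$, where
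\[
b=-\ip{\sigma\eta}{10\,\dot q\cdot\dddot q+5|\ddot q|^2}+2\dot F_1\cdot\ddot u .
\]
By \eqref{id2}, $H_0=U-D-\frac32h+p$, and
\[
\dot H_0-\tfrac52\rho H_0=\rho\big(-\tfrac{15}4\dot X+\tfrac{15}2h-\tfrac52p\big)+b .
\]
By \eqref{rho}, $Y=\frac{15}4X^2/N$ satisfies
\[
\dot Y-\tfrac52\rho Y=\tfrac{15}4(\rho+r)(\dot X-2\rho X)-\delta Y .
\]
The large terms $\rho\dot X$ and $\rho^2X$ cancel in the sum $H=H_0+Y$:
\begin{equation}\label{Hdot}
\begin{split}
\dot H-\tfrac52\rho H={}&b+\tfrac{15}2\rho h'-\tfrac52\rho p\\
&+\tfrac{15}4r(\dot X-2\rho X)-\delta Y .
\end{split}
\end{equation}
Define
\[
\tilde\jmath=NT^{-3/2},\qquad \tilde Q=1+H/(TN).
\]
Then \eqref{rho} gives
\begin{equation}\label{tilde}
\frac d{dt}\log\tilde\jmath=\delta,\qquad \frac{d\tilde Q}{dt}=\frac{\dot H-\frac52\rho H-\delta H}{TN}.
\end{equation}

\emph{Basic sizes.} By \eqref{id1}, $N=T\Lambda(1+O(\gamma))$, so $\tilde\jmath=j(1+O(\gamma))$. Moreover $T\ge1/(2\gamma)$, $\eps T\le C\Lambda$, and $j\asymp\gamma T^{1/2}\asymp\Lambda T^{-1/2}$. Differentiating $u=\kappa(Z)$ and using \eqref{newton} gives
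\[
|\dot u|\le C\Lambda,\qquad |\ddot u|\le C(\Lambda^2+\eps|\dot F_1|+\eps|\dot F_n|).
\]
The norm $\|G\|_+=\|G\|_\infty+|G|_*$ is submultiplicative, and $[G,G]\le C\|G\|_+^2$. Set
\[
\lambda=\sqrt{TQ},\qquad E=N\lambda^2,\qquad \omega=(1+j)\sqrt Q .
\]
Then $1+\gamma\lambda\le C\omega$ and $\omega\le C\gamma^{1/2}\lambda$. Proposition \ref{prop:tension} and the definition of $Q$ give
\begin{gather*}
|\sigma|_*\le C\Lambda,\quad \|\sigma\|_++\|F\|_+\le CT,\quad \|\dot q\|_+\le C\sqrt{\Lambda Q},\\
U\le CE,\qquad \ip1{|\dot w|}\le C\Lambda\lambda,\qquad |X|\le CN\lambda .
\end{gather*}
Consequently $|r|+|\delta|\le C(\|\eta\|_++\sqrt Q)$ and $|\rho|\le C(\lambda+\|\eta\|_+)$.

\emph{The tension changes almost uniformly.} Differentiate \eqref{ds}, and use $T|q|_*|\dot q|_*\le C\Lambda\lambda$. This gives
\[
|\Delta\dot\sigma_k|\le C\nu_k\Lambda(\lambda+\|\eta\|_+).
\]
Now
\[
\Delta\eta_k=\frac{\Delta\dot\sigma_k}{\sigma_{k+1}}-\frac{\dot\sigma_k\,\Delta\sigma_k}{\sigma_k\sigma_{k+1}},\qquad \eta_1=0 .
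\]
Hence $\|\eta\|_+\le C\gamma(\lambda+\|\eta\|_+)$. For small $\gamma_0$ we conclude that
\begin{equation}\label{eta}
\|\eta\|_+\le C\gamma\lambda,\qquad |\rho|\le C\lambda,\qquad |r|+|\delta|\le C\omega .
\end{equation}
In particular,
\begin{equation}\label{small}
|h'|\le C\gamma E,\quad |\dot F_1|\le CT\lambda,\quad |p|+|X|\le CE/\lambda .
\end{equation}

\emph{Coercivity.} Write $\dot F=\rho F+\eta F+\sigma\dot q$. We have $\rho^2N\le CE$, $\|\eta F\|_+^2\le C\gamma E$ and $\|\sigma\dot q\|_+^2\le CE$. So $P\le CE$.

Conversely, $X^2\le4\ip\sigma wU\le CNU$, so \eqref{rho} gives $\rho^2N\le C(U+\gamma E)$. The same decomposition of $\dot F$ then gives
\begin{align*}
T^2|\dot q|_*^2&\le C\big(|\sigma\dot q|_*^2+|\sigma|_*^2\|\dot q\|_\infty^2\big)\\
&\le C(P+U+\gamma E).
\end{align*}
Since $E\asymp TN+T^2|\dot q|_*^2+U$, we obtain $E\asymp TN+P+U$ for small $\gamma_0$. By \eqref{id1}, \eqref{rho}, \eqref{eta} and \eqref{small},
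\begin{align*}
H&=P+U-\tfrac94X^2/N+3rX-3h'+2p\\
&=P-[F,\dot F]^2/N+U+O(\gamma^{1/2}E).
\end{align*}
The subtracted term is at most $P$, by Cauchy--Schwarz. It is also at most $C(U+N)$, by \eqref{id1} and $X^2\le CNU$. Hence $TN+H\asymp E$ for small $\gamma_0$, that is, $\tilde Q\asymp Q$.

\emph{Error terms.} By \eqref{id2} and the bounds above, each of $h$, $D$, $\dot X$, $\rho X$, $\rho p$ and $Y$ is $O(E)$. Also $|\rho h'|\le C\omega E$. It remains to bound $b$. Since $\eta_1=0$, \eqref{weak2} gives
\[
|\ip{\sigma\eta\dot q}{\dddot q}|=|[\sigma\eta\dot q,\dot F]|\le C\|\eta\|_+E\le C\omega E .
\]
The term $\ip{\sigma\eta}{|\ddot q|^2}$ obeys the same bound. Finally,
\[
|\dot F_1\cdot\ddot u|\le C(T\lambda\Lambda^2+P)\le C(j+1)E .
\]
So the right side of \eqref{Hdot} is $O(\omega E)$. Together with \eqref{tilde} and $|\dot\gamma|\le2|q|_*|\dot q|_*\le2j\sqrt Q$, this proves \eqref{slow}.

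\subsection{Proof for Proposition \ref{prop:uniform}}

(i) Since $\eps\Lambda\le\mu j^2$, the initial kinetic energy is bounded. By the power balance, $Z$ stays in a fixed compact set $\mathcal K$ for a fixed time. Take $\gamma_0$ from Proposition \ref{prop:inv}. Decrease it so that $\gamma_0\le1/(16B^2)$ and so that $\tilde\jmath/j$ and $\sigma_i\gamma/\Lambda$ lie in $[\frac23,\frac32]$. Let $\gamma_1\le\gamma_0/2$.

As long as $\gamma\le\gamma_0$ and $j\ge1/(4B)$, we have $\Lambda\ge1$, and \eqref{slow} applies. Hence there is $t_0>0$, independent of $\gamma_1$, during which $\tilde\jmath$ and $\tilde Q$ change by a factor of at most $\frac32$, and $\gamma$ changes by at most $\gamma_0/4$. Both conditions then hold strictly, so they persist on $[0,t_0]$.

(ii) We have $y\cdot q_i\ge\frac12$, so \eqref{newton} gives $\ddot{\bar z}\ge S/C-C$. Thus $\int S\,dt\le C$. Since $j$ is bounded, $\eps\Lambda\le C(\eps S)^{1/2}$, and so $\int\eps\Lambda\,dt\le C\sqrt\eps$. Moreover,
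\[
\eps W+zS\le C\eps\Lambda,\quad |\eps F_i-Sy|\le C\gamma^{1/2}S\le C(S\eps\Lambda)^{1/2}.
\]
Lemma \ref{lem} applies, and $\pi\ge0$ because $S>0$.

(iii) In \eqref{radial}, $A$ is bounded. Decrease $t_0$ so that $|\dot z|$ changes by at most $1/(2B)$, and then take $\gamma_1<t_0/B$. Every limit then has exactly one contact, at a time $t_*\in(0,t_0)$, and it is transversal. The limit is therefore unique.

Let $t_\eps$ be a time of least slack. Then $t_\eps\to t_*$ and $\dot z(t_\eps)=0$. Since $\mathcal E_\eps$, $\dot x_c$ and $\ell$ converge uniformly, the kinetic energy of the cable at $t_\eps$ tends to $\mu v^2/2$. On the other hand,
\[
\dot\xi_k=\sum_il_i(1_{i\le k}-s_k)\dot q_i,\quad |\dot\xi_k|^2\le s_k(1-s_k)W\le\frac W4 .
\]
So that energy is at most $\frac\eps2(C+\frac12\sqrt W)^2$. At $t_\eps$ we obtain $\eps\Lambda\ge4\mu v^2-o(1)$ and $\gamma=O(\eps)$. Now
\[
\eps S=\frac{(\eps\Lambda)^2}{j^2}(1+O(\gamma))=\frac{\eps^2j^2}{\gamma^2}(1+O(\gamma)).
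\]
The first expression gives the lower bound in \eqref{peak}. The second then shows that $\gamma=O(\eps)$ at the time of peak tension, so that time also tends to $t_*$. Since $\tilde\jmath$ is uniformly Lipschitz, $j=j_*+o(1)$ there. The upper bound follows from $\eps/\gamma\le\mu$.

(iv) For fixed $\eps$ we have $\gamma\ge\eps/\mu$, so $\Lambda$, $T$ and $\lambda$ are bounded. Hence $|q|_*$, $\|\dot q\|_\infty$, $\|\dot\sigma\|_\infty$, $\Delta\sigma_k/\nu_k$ and $\dot Z$ are bounded. By Arzel\`a--Ascoli, $Z$ and the piecewise linear interpolants of $x,q,\sigma$ converge uniformly along a subsequence. The limit has $x_s=q$, and $\sigma$ is positive and Lipschitz.

Multiply \eqref{newton} by $\nu_k\psi(k/n,t)$, where $\psi$ is smooth and compactly supported in time. Sum by parts in $k$ and integrate by parts in $t$. Letting $n\to\infty$ gives the weak form of the stated equations.

For the limit $\eps\to0$, choose for each $\eps$ a chain whose $Z$ and $S$ are uniformly within $\eps$ of those of the continuous cable, and apply (ii) and (iii).

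\emph{Fixed chains.} In the situation of Proposition \ref{prop:fixed}(iii), let constants depend on the chain again. We have $\gamma|\Lambda|\le C(z+\eps)(1+W)\le C$. Shortly before a contact, $\gamma$ is small and $W\ge\dot z^2/\gamma$ is large, so $j^2\ge\dot z^2/2$. Equivalence of norms gives $|\dot q|_*^2\le C\Lambda$. Taking $G=\ddot q$ in \eqref{weak} gives $\|\ddot q\|^2\le C(N+1)\le C\Lambda^2/\gamma$. Thus $Q\le C$. These bounds do not depend on how close to the contact we start, so \eqref{data} holds.

\subsection{Proof for Proposition \ref{prop:control}}

Let $\chi$ be local coordinates for $(x_c,\dot x_c,e,\ell,\zeta)$ that vanish at hover. Along an elastic motion, $\dot\chi=\Phi(\chi,z,\dot z)$ with $\Phi$ smooth. The taut model is $\dot\chi=\Phi(\chi,0,0)$. At hover, $A=(m+m_L)g/m>0$ and
\[
\frac{\partial\dot x_0}{\partial\dot z}=\frac{m_Le_3}{m+m_L},\qquad \frac{\partial\dot x_n}{\partial\dot z}=-\frac{me_3}{m+m_L},
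\]
so $\partial A/\partial\dot z=\beta$.

Let $a=A(\chi,0,0)$ and $V_0=\frac12\dot z^2+az$. By \eqref{radial},
\[
\dot V_0=(a-A)\dot z+\dot az=-\beta\dot z^2+O\big((|\chi|+V_0^{1/2})V_0\big).
\]
Since $z\pi=0$, we also have $\frac d{dt}(z\dot z)=\dot z^2-Az$. Therefore $V=V_0+\frac23\beta z\dot z$ satisfies $V\asymp V_0$ near hover, and
\[
\dot V=\big(-\tfrac23\beta+O(|\chi|+V^{1/2})\big)V .
\]

Suppose $\beta>0$. We have $\dot\chi=\Phi(\chi,0,0)+O(V^{1/2})$. Add a large multiple of $V$ to a quadratic Lyapunov function of the taut model. The sum decays exponentially near hover.

Suppose $\beta<0$. Start with $\chi=0$, $\dot z=0$ and any small $z>0$. Then $V$ grows exponentially until $|\chi|+V^{1/2}$ reaches a fixed small value. Until that time $V$ is bounded below, so the contacts are transversal and finite in number. This proves instability.

Choose the fixed value so small that $z<2\min_il_i$ throughout. Place the chain at rest with the same end positions. Its links are then within $O(\sqrt z)$ of $e_3$. By Proposition \ref{prop:fixed}(iii), its motion converges to this elastic motion, so it leaves a fixed neighborhood of hover for all small $\eps$.

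\begin{thebibliography}{99}
\bibitem{SMK} K.~Sreenath, N.~Michael, and V.~Kumar, ``Trajectory generation and control of a quadrotor with a cable-suspended load: a differentially-flat hybrid system,'' in \emph{Proc. IEEE ICRA}, 2013.
\bibitem{SLK} K.~Sreenath, T.~Lee, and V.~Kumar, ``Geometric control and differential flatness of a quadrotor UAV with a cable-suspended load,'' in \emph{Proc. IEEE CDC}, 2013.
\bibitem{GLL} F.~A. Goodarzi, D.~Lee, and T.~Lee, ``Geometric stabilization of a quadrotor UAV with a payload connected by flexible cable,'' arXiv:1309.6717, 2013.
\bibitem{GLL2} F.~A. Goodarzi, D.~Lee, and T.~Lee, ``Geometric control of a quadrotor UAV transporting a payload connected via flexible cable,'' arXiv:1407.8164, 2014.
\bibitem{KWS} P.~Kotaru, G.~Wu, and K.~Sreenath, ``Differential-flatness and control of quadrotor(s) with a payload suspended through flexible cable(s),'' arXiv:1711.04895, 2017.
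\bibitem{Rap} A.~Rapuano, Y.~Shen, F.~Califano, C.~Gabellieri, and A.~Franchi, ``Nonlinear predictive control of the continuum and hybrid dynamics of a suspended deformable cable for aerial pick and place,'' arXiv:2602.17199, 2026.
\bibitem{Good} J.~R. Goodman, J.~S. Cely, T.~Beckers, and L.~J. Colombo, ``Geometric control for load transportation with quadrotor UAVs by elastic cables,'' arXiv:2111.00777, 2021.
\bibitem{Haj} H.~Hajieghrary and P.~Schmitt, ``Passive fault tolerance through tension-to-thrust feed-forward,'' arXiv:2605.05339, 2026.
\bibitem{Pres} S.~C. Preston, ``The motion of whips and chains,'' arXiv:1105.1944, 2011.
\bibitem{IT} T.~Iguchi and M.~Takayama, ``Well-posedness of the initial boundary value problem for the motion of an inextensible hanging string,'' arXiv:2502.16904, 2025.
\bibitem{Kour} M.~Kourganoff, ``Anosov geodesic flows, billiards and linkages,'' arXiv:1503.04305, 2015.
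\bibitem{Born} F.~Bornemann, \emph{Homogenization in Time of Singularly Perturbed Mechanical Systems}. Springer, 1998.
\bibitem{Pokh} S.~I. Pokhozhaev, ``The Kirchhoff quasilinear hyperbolic equation,'' \emph{Differentsial'nye Uravneniya}, vol.~21, 1985.
\bibitem{BM} C.~Boiti and R.~Manfrin, ``Notes on a paper of Pokhozhaev,'' \emph{Nonlinearity}, vol.~36, pp. 5609--5620, 2023.
\bibitem{CKV} L.~Campos, R.~Killip, and M.~Vi\c{s}an, ``Existence and equicontinuity of solutions to the Kirchhoff--Pohozaev wave equation,'' arXiv:2608.25047, 2026.
\bibitem{Joa} F.~Joachimsthal, ``Observationes de lineis brevissimis et curvis curvaturae in superficiebus secundi gradus,'' \emph{J. Reine Angew. Math.}, vol.~26, 1843.
\bibitem{Sch} M.~Schatzman, ``A class of nonlinear differential equations of second order in time,'' \emph{Nonlinear Analysis}, vol.~2, pp. 355--373, 1978.
\end{thebibliography}

\end{document}
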